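# When Can a Product Be Pipelined? Tight Round Bounds for Matrix Chains on a Line over Every Finite Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Langberg, Li, Mani Jayaraman and Rudra showed that computing $A_k\cdots A_1x$ over $\mathbb F_2$, with the $N\times N$ matrices placed in order on a line network, takes $\Theta(kN)$ rounds when $k\le N$. For longer chains they merge the matrices along a binary tree and pay a logarithmic factor. We ask when pipelining can remove such a factor. For all $N,k\ge2$, every finite field $\mathbb F_q$ and every link bandwidth $B$, we prove that the round complexity is
$$\Theta\Big(k+\frac{N\log q}{B}\cdot\min\Big\{k,\ \frac{N\log k}{\log N}\Big\}\Big).$$
Thus the logarithm disappears over $\mathbb F_2$ and is necessary over large fields. We also determine the worst-case cost of an associative aggregate on every tree network, for sufficiently long inputs placed in depth-first order. Finally, among classes of finite groups closed under subgroups and quotients, we characterize those whose products can be pipelined on a line. The main technical result is that, for large $N$, a product of $N^8$ random elements of $\mathrm{SL}_N(q)$ stays nearly uniform after $cN$ adaptive phases that each leak $cN\log q$ bits per factor, where $c>0$ is an absolute constant.

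## 1 Introduction

In this paper, we study how long a synchronous network needs to multiply a sequence of objects that do not fit in one message. Our starting point is a Functional Aggregate Query (FAQ) introduced by Langberg et al. [1] for $q=2$.

**Problem 1.1 (MCM).** The network is a line $P_0,\dots,P_{k+1}$. Player $P_0$ holds $x\in\mathbb F_q^N$, and $P_i$ holds $A_i\in\mathbb F_q^{N\times N}$ for $i\in[k]$. Player $P_{k+1}$ must output $A_k\cdots A_1x$.

With one bit per link per round, [1] proves a bound of $\Theta(kN)$ for $k\le N$. For large $k$, it gives a protocol with $O(N^2\log(k/N)+k)$ rounds that repeatedly multiplies adjacent matrices. Such merging uses only associativity, so it also applies to the following problem.

**Problem 1.2 (Ordered product).** Let $M$ be a finite monoid known to all nodes. There are $k$ players at distinct nodes, and the $i$th holds $g_i\in M$. A designated node must output $g_k\cdots g_1$.

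### 1.1 Why this question?

Suppose that the network is a line with one-bit links and that the elements have $w$ bits. Merging takes $O(w\log k+k)$ rounds. Familiar aggregates such as sums take only $O(w+k)$ rounds, because a node can forward the beginning of its result before it has received the end of its input. We call this *pipelining*.

Local computation is free in this model, so the players may re-encode their inputs arbitrarily. For example, discrete logarithms turn a product in $\mathbb F_q^*$ into a sum. Cuts give no obstruction either, since $w$ bits across each cut suffice. It is therefore conceivable that every associative operation can be pipelined. We show that this fails already for $2\times2$ matrices.

### 1.2 Summary of Our Contributions

Throughout, a link carries $B$ bits per round in each direction. Upper bounds are deterministic, and lower bounds hold for randomized protocols.

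**Theorem 1.3.** *For all $N,k\ge2$, all prime powers $q$ and all $B\ge1$, the round complexity of MCM is*
$$\Theta\Big(k+\frac{N\log q}{B}\cdot\min\Big\{k,\ \frac{N\log k}{\log N}\Big\}\Big),$$
*with absolute implied constants.*

For trees we obtain a topology dependent bound. The parameter $\mathrm{rk}(G,K)$ is defined in Section 2.3.

**Theorem 1.4.** *There is a constant $C$ for which the following holds. Let $G$ be a rooted tree of depth $\Delta$, with a set $K$ of $k\ge2$ players numbered in preorder and the output at the root. If $w\ge C(B\Delta+\log k)$, then the maximum round complexity of the ordered product, over monoids with at most $2^w$ elements, is $\Theta(\mathrm{rk}(G,K)\cdot w/B)$.*

**Theorem 1.5.** *Let $\mathcal C$ be a class of finite groups closed under subgroups and quotients. Consider the ordered product on the line $P_1,\dots,P_{k+1}$, with $g_i$ at $P_i$, the output at $P_{k+1}$, and $B=1$.*

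1. *If $\mathcal C$ contains finitely many nonabelian simple groups, then $O(\log|\Gamma|+k)$ rounds suffice for every $\Gamma\in\mathcal C$.*
2. *Otherwise, for every $k\ge2$, infinitely many $\Gamma\in\mathcal C$ require $\Omega(\log|\Gamma|\cdot\log k)$ rounds.*

*The implied constants depend only on $\mathcal C$.*

Only the second part of Theorem 1.5 uses the classification of finite simple groups. Table 1 lists some special cases.

| Chain | Rounds | Ref |
|---|---|---|
| $N\times N$ over $\mathbb F_2$, $k\ge N$ | $\Theta(N^2+k)$ | Thm 1.3 |
| $2\times2$ over $\mathbb F_q$ | $\Theta(\log q\cdot\log k+k)$ | Thm 1.3 |
| $N\times N$ over $\mathbb F_q$, $k\ge N$ | $\Theta(N^2\log q\cdot\log_Nk+k)$ | Thm 1.3 |
| Invertible upper triangular over $\mathbb F_q$ | $O(N^2\log q+k)$ | Thm 1.5 |

*Table 1: Matrix chains on a line, with $B=1$ and $N,k\ge2$.*

**Upper Bounds.** For MCM, we merge $N$ matrices for the price of two. For trees we use a form of tree contraction, and for groups we pipeline along a composition series.

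**Lower Bounds.** For long chains, we track the length of the blocks whose products are still hidden from the rest of the network. The logarithmic factor in Theorem 1.3 matters only when field elements are much longer than messages. If $(\log q)/B\le N^{O(1)}$, then for $k\ge N$ the bound is $\Theta(N^2(\log q)/B+k)$.

## 2 Our Model and Detailed Overview of Our Results

### 2.1 Our Model

**Model 2.1.** All nodes know the network, the problem and the placement of the inputs. In each round, every edge carries $B$ bits in each direction. Local computation is free. A randomized protocol has public coins and errs with probability at most $1/3$ on each input.

Allowing shorter messages or silence changes $B$ by at most one. In lower bounds, we choose an input distribution and fix the coins by averaging. It therefore suffices to consider deterministic protocols.

### 2.2 Matrix Chains

#### 2.2.1 Upper Bounds

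**Example 2.2.** Let $q=2$, $B=1$ and $k=N$. One vector needs about $N^2$ rounds to pass through all the matrices, but it occupies only one link at a time. We can thus send all $N$ unit vectors, one behind the other. After $O(N^2)$ rounds, the last player knows the entire product.

#### 2.2.2 Lower Bounds

Call a block of players *hidden* if its product is nearly uniform given the messages that have crossed its boundary.

**Example 2.3.** Give the players uniform elements of $\mathrm{SL}_2(q)$, and let $B=1$. Suppose that two adjacent blocks are hidden. After $c\log q$ more rounds, each of their products has lost only a small fraction of its entropy, and the two are conditionally independent. By quasirandomness [3, 4], their union is hidden. So the length of a hidden block need only double every $c\log q$ rounds.

For $\mathrm{SL}_N(q)$, this argument gives only $\Omega(N\log q\cdot\log k)$. To gain the other factor of $N$, we must wait $cN^2\log q$ rounds per step. Entropy alone is then insufficient, since independent matrices of almost full entropy may all fix a common vector.

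We rule out this obstruction using time. Since [1] is a lower bound for following one vector, we need a stronger statement: with overwhelming probability, *no* vector has been followed through a long segment. A moment inequality and representation theory then show that the whole product is hidden.

### 2.3 Notion of Rank

Let $G_v$ denote the subtree of $G$ rooted at $v$.

**Definition 2.4.** A *piece* is a set $G_v$, or a set $G_v\setminus G_u$ where $u$ is a proper descendant of $v$. A piece has rank at least $1$ if it contains a player, and rank $0$ otherwise. For $j\ge1$, it has rank at least $j+1$ if it contains three disjoint pieces of rank at least $j$. We write $\mathrm{rk}(G,K)$ for the rank of the whole tree.

A piece is connected, has at most two outgoing edges, and is a union of at most two intervals of the preorder. A star has rank at most $2$, and a line has rank $\Theta(\log k)$. A complete tree of arity at least two, with players at the leaves, has rank $\Theta(\Delta)$.

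## 3 Preliminaries and Notation

Logarithms have base two. For a finite group $\Gamma$, let $u_\Gamma$ be the uniform distribution. A distribution has *density at most $D$* if it is pointwise at most $Du_\Gamma$. We write $\mu*\nu$ for the law of the product of independent samples from $\mu$ and $\nu$, in that order.

**Definition 3.1.** A *$(b,S,\Lambda)$-experiment over $\Gamma$* is a deterministic protocol, on any network, among parties with independent, finitely valued private states. It has the following properties.

- Among the parties are $b$ *holders*. The state of holder $i$ determines an element $g_i$ that is uniform in $\Gamma$.
- The rounds are divided into $S$ phases. In each phase, at most $\Lambda$ bits cross the edges incident to any one holder.

Let $\Pi_s$ consist of all messages in the first $s$ phases, and let $\Pi=\Pi_S$. Let $\mu$ be the law of $g_b\cdots g_1$ given $\Pi$. We call $\Gamma$ *$(b,S,\Lambda,\eta)$-hiding* if $\mathbb E\|\mu-u_\Gamma\|_1\le\eta$ in every such experiment.

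**Transcripts.** We use the standard rectangle property. A transcript occurs exactly when each party's state produces that party's outgoing messages from its incoming ones. Hence the states remain independent given $\Pi_s$. The state of holder $i$ is conditioned on a set $C_i^s\subseteq C_i^{s-1}$ that depends only on the messages on its own edges.

Let $\kappa_i^s$ be the prior probability of $C_i^s$. Given $\Pi_s$, the element $g_i$ has density at most $1/\kappa_i^s$.

**Lemma 3.2.** *For every $D>0$, holder $i$, phase $s$ and set $I$ of holders,*
$$\Pr[\kappa_i^S<1/D]\le 2^{S\Lambda}/D,\qquad \Pr[\forall j\in I:\ \kappa_j^s<\kappa_j^{s-1}/D]\le(2^\Lambda/D)^{|I|}.$$

*Proof.* There are at most $2^{S\Lambda}$ possible sets $C_i^S$. The first event requires the state to lie in one of probability below $1/D$, which gives the first bound.

For the second, fix $\Pi_{s-1}$. There are at most $2^\Lambda$ possible sets $C_j^s$. The union of those with prior probability below $\kappa_j^{s-1}/D$ has conditional probability at most $2^\Lambda/D$. The states lie in these unions independently. ∎

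**Representations.** For an irreducible unitary representation $\rho$ of dimension $d_\rho$, put $\rho(\mu)=\sum_g\mu(g)\rho(g)$. Then $\rho(\mu*\nu)=\rho(\mu)\rho(\nu)$. If $\mu$ has density at most $D$, Plancherel's identity and Cauchy–Schwarz give
$$\|\mu-u_\Gamma\|_1^2\le\sum_{\rho\ne1}d_\rho\|\rho(\mu)\|_{\mathrm{HS}}^2\le D.\tag{1}$$
In particular, the operator norm satisfies $\|\rho(\mu)\|\le\sqrt{D/d_\rho}$.

## 4 $G$ is a Tree

In this section, we prove Theorem 1.4.

### 4.1 Upper Bound

**Lemma 4.1.** *Let $|M|\le2^w$, and let $X$ be a piece of rank at most $j$. Using only edges inside $X$, its top node can learn the products over the maximal preorder intervals of $X$ in $O(j(w/B+\Delta))$ rounds.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial.

For $j\ge1$, the piece $X$ does not contain three disjoint pieces of rank at least $j$. Hence at most two nodes meet all such pieces. To see this, repeatedly choose a remaining piece whose top node is deepest, select that node, and discard all pieces containing it. The chosen pieces are disjoint.

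Take the selected nodes, the top of $X$, and the parent of $u$ if $X=G_v\setminus G_u$. Let $Y$ be their closure under lowest common ancestors, so that $|Y|\le7$. Consider a component of $X\setminus Y$ with top node $z$. It equals $G_z$ if $Y\cap G_z$ is empty. Otherwise it equals $G_z\setminus G_y$, where $y$ is the lowest common ancestor of $Y\cap G_z$. Thus every component is a piece of rank at most $j-1$.

Process the components in parallel. Each sends its at most two products to the parent of its top node, which lies in $Y$. A node $y\in Y$, together with the components directly below it, forms $G_y$ minus at most seven subtrees. This is a union of at most eight intervals, whose products $y$ can now compute. Sending all these products to the top of $X$ takes $O(w/B+\Delta)$ rounds. ∎

Since $w\ge B\Delta$, taking $X=G$ proves the upper bound.

### 4.2 Lower Bound

#### 4.2.1 Two factors

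The following is the mixing inequality of [3, 4], stated for experiments.

**Lemma 4.2.** *If every nontrivial irreducible representation of $\Gamma$ has dimension at least $d$, then $\Gamma$ is $(2,1,\frac16\log d,5d^{-1/6})$-hiding.*

*Proof.* Let $D=d^{1/3}$. By Lemma 3.2, both conditional laws have density at most $D$, except with probability $2d^{-1/6}$. When they do, (1) gives $\|\mu-u_\Gamma\|_1^2\le(D/d)\cdot D=d^{-1/3}$. Otherwise the distance is at most $2$. ∎

For $\mathrm{SL}_2(q)$, a classical bound of Frobenius allows $d=(q-1)/2$ (see [3]).

#### 4.2.2 Hierarchies

A *$b$-ary hierarchy of depth $h$*, where $b\ge2$, assigns a set of network nodes to each vertex of a complete ordered $b$-ary tree of depth $h$. We require the following.

- The children of a set are disjoint subsets of it.
- Every set has at most two outgoing edges.
- Every leaf set has one *marked* player, and the indices of these players increase from left to right.

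**Lemma 4.3.** *Let $\Gamma$ be $(b,S,\Lambda,\eta)$-hiding, and put $\tau=\lfloor\Lambda/(4B)\rfloor$. Take a $b$-ary hierarchy of depth $h$ whose top set avoids the output node. Give the marked players independent uniform elements of $\Gamma$, and give the other players the identity. After $hS\tau$ rounds, the law of the product given the output node's view has expected $\ell_1$ distance at most $k^2\eta$ from uniform.*

*Proof.* For a set $X$ at height $j$, let $p_X$ be the ordered product of its marked inputs. Let $\sigma_X$ be the messages crossing its boundary in the first $jS\tau$ rounds. Let $\varepsilon_j$ be the maximum, over such $X$, of
$$\mathbb E\|\mathrm{law}(p_X\mid\sigma_X)-u_\Gamma\|_1.$$
Clearly $\varepsilon_0=0$.

Let $X$ have height $j+1$ and children $X_1,\dots,X_b$. Treat each child as one party, and treat $X\setminus\bigcup_iX_i$ and the complement of $X$ as two more. Condition on the messages $\sigma$ between these parties in the first $jS\tau$ rounds. By the rectangle property, their states are independent, and the state of $X_i$ has the same law as it has given $\sigma_{X_i}$ alone. So $p_{X_i}$ has some distance $e_i$ from uniform, where $\mathbb Ee_i\le\varepsilon_j$.

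Change the law of this state by $e_i$ in $\ell_1$ so that $p_{X_i}$ becomes exactly uniform. To do so, move the excess probability to dummy states that carry the deficient group elements and always send zeros. The next $S\tau$ rounds now form a $(b,S,\Lambda)$-experiment, since $4B\tau\le\Lambda$. Call its transcript $\Pi$.

Our changes moved the joint law of $(\Pi,p_X)$ by at most $\sum_ie_i$. They therefore changed
$$\|\mathrm{law}(\Pi,p_X)-\mathrm{law}(\Pi)\otimes u_\Gamma\|_1=\mathbb E\|\mathrm{law}(p_X\mid\Pi)-u_\Gamma\|_1$$
by at most $2\sum_ie_i$. Since $\sigma_X$ is a function of $(\sigma,\Pi)$, we obtain $\varepsilon_{j+1}\le\eta+2b\varepsilon_j$. As $b^h\le k$, it follows that $\varepsilon_h\le(2b)^h\eta\le k^2\eta$.

All inputs outside the top set are fixed, so the messages on its boundary determine the output node's view. ∎

#### 4.2.3 Lower bounds dependent on $G$

We claim that a piece $X$ of rank at least $j\ge1$ is the top of a binary hierarchy of depth $j-1$ whose marked players lie in one preorder interval contained in $X$. For $j=1$, mark any player. For $j>1$, apply induction to three disjoint subpieces. Their three intervals are disjoint, and two of them lie in the same maximal interval of $X$. Use these two subpieces as children.

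Let $r=\mathrm{rk}(G,K)$ and $\Gamma=\mathrm{SL}_2(2^{\lfloor w/3\rfloor})$, so that $|\Gamma|\le2^w$. If $r\ge3$, some piece of rank at least $r-1$ avoids the root and gives a hierarchy of depth $r-2$. For large $C$, Lemma 4.2 gives $\tau=\Omega(w/B)$ and $k^2\eta\le1/10$. By Lemma 4.3, a protocol with $(r-2)\tau$ rounds succeeds with probability at most $1/|\Gamma|+1/10$. Hence $\Omega(rw/B)$ rounds are necessary.

If $r\le2$, give one non-root player a uniform input and give the others the identity. That input must cross a single edge, which takes $\Omega(w/B)$ rounds. This proves Theorem 1.4. ∎

## 5 Classes of Groups

In this section, we prove Theorem 1.5.

### 5.1 Upper Bound

Take a composition series $\Gamma=\Gamma_0\rhd\dots\rhd\Gamma_m=1$. Let $\lambda_s=\lceil\log|\Gamma_s/\Gamma_{s+1}|\rceil$, so that $\sum_s\lambda_s\le2\log|\Gamma|$. All composition factors belong to $\mathcal C$. Hence there is an integer $c\ge4$, depending only on $\mathcal C$, with $\lambda_s\le c$ for every nonabelian factor.

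At the start of stage $s$, player $P_i$ holds $g_i\in\Gamma_s$. During the stage, it learns the cosets of $g_{i-1}\cdots g_1$ and $g_i\cdots g_1$ modulo $\Gamma_{s+1}$. Let $r_{i-1}$ and $r_i$ be their representatives in a fixed transversal containing the identity. The player replaces $g_i$ by $r_i^{-1}g_ir_{i-1}\in\Gamma_{s+1}$. The old product is $r_k$ times the new one, so $P_k$ knows the answer after the last stage.

Put $t_0=0$ and $t_{s+1}=t_s+2c\lambda_s$. We arrange that $P_i$ sends its stage-$s$ messages, all to the right, between times $t_s+ci$ and $t_{s+1}+ci$. It also learns its cosets by the latter time. Different stages then do not interfere.

- **Nonabelian factor.** Player $P_{i-1}$ starts sending its prefix coset at time $t_s+ci$. This takes $\lambda_s\le c$ rounds.
- **Factor $\mathbb Z_p$.** Write $\lambda=\lambda_s$, and divide the line into runs of $\lambda$ players. Run $j\ge1$ starts at time $t_s+cj\lambda$, knowing the residue from the preceding run. It computes prefix sums as *integers*, least significant bit first, with one round of delay per player. These sums have at most $2\lambda$ bits. Within $4\lambda\le c\lambda$ rounds, its last player has reduced the sum modulo $p$ and passed on the residue.

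Both schedules respect the stated windows. Including the delivery to $P_{k+1}$, the total is $O(c(\log|\Gamma|+k))$ rounds.

### 5.2 Lower Bound

Suppose that $\mathcal C$ contains infinitely many nonabelian simple groups. By the classification, one of two cases holds.

In the first case, $\mathcal C$ contains infinitely many simple groups of Lie type of bounded rank. By Landazuri and Seitz [5], their nontrivial irreducible representations have dimension at least $|\Gamma|^\delta$, where $\delta>0$ depends only on the rank bound.

In the second case, $\mathcal C$ contains alternating groups of unbounded degree or classical groups of unbounded rank. Every symmetric group is then a quotient of a subgroup of a member of $\mathcal C$; for classical groups, use the Weyl group. So $\mathcal C$ contains all finite groups, including all $\mathrm{SL}_2(q)$.

In both cases, Lemma 4.2 applies to infinitely many $\Gamma\in\mathcal C$ with $d\ge|\Gamma|^\delta$ for a fixed $\delta>0$. Dyadic intervals form a binary hierarchy of depth $\lfloor\log k\rfloor$. Lemma 4.3 gives the claimed bound once $|\Gamma|$ is large enough. ∎

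## 6 Matrix Chain Multiplication

### 6.1 The Upper Bound

A vector crosses a link in $v=\lceil N\log q/B\rceil$ rounds. Passing $x$ along the line therefore takes $O(kv)$ rounds. This proves the upper bound for $k\le N$, since then $k=O(N\log k/\log N)$.

For $k>N$, use $\lceil\log_Nk\rceil$ stages. In stage $j$, divide the matrix holders into intervals of length $N^j$, with the last possibly shorter. Each interval contains at most $N$ partial products from the preceding stage. Send the $N$ unit vectors through them, one behind the other. A node holding a partial product waits for a full vector and multiplies it, while the other nodes forward bits immediately.

The right endpoint learns the interval's product in $O(Nv+\min\{N^j,k\})$ rounds. Finally, send $x$ to $P_k$, which computes and forwards the answer. The total is $O(Nv\log_Nk+k)$. This is the claimed bound, because $N\log_Nk=O(k)$.

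### 6.2 The Lower Bound

#### 6.2.1 Background

In Sections 6.2.1 and 6.2.2 and in Appendix A, we assume $N\ge N_0$ for a sufficiently large absolute constant $N_0$. We fix
$$\frac N2\le n\le N,\quad Q=q^n,\quad 1\le S\le\frac N{10^4},\quad\Lambda=\frac{N\log q}{12},\quad t=\Big\lfloor\frac n{100}\Big\rfloor,\quad D=Q^{S/3}.$$
These choices give
$$2^\Lambda\le Q^{1/6},\qquad q^t\le Q^{1/100},\qquad D^{1/t}\le Q^{1/100}.\tag{2}$$
Since $Q\ge2^{N/2}$, every fixed power of $N$ is negligible compared with every fixed positive power of $Q$.

Let $\mathrm{Aff}_n$ be the group of maps $x\mapsto Ax+a$ with $A\in\mathrm{SL}_n(q)$ and $a\in\mathbb F_q^n$. We consider three transitive actions:

- $\mathrm{SL}_n(q)$ on the nonzero vectors;
- $\mathrm{Aff}_n$ on $\mathbb F_q^n$, which we call the *point action*;
- $\mathrm{Aff}_n$ on the nonzero vectors by $y\mapsto A^{-T}y$, which we call the *dual action*.

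For $r<n$, the group $\mathrm{SL}_n(q)$ is transitive on linearly independent $r$-tuples, and there are at least $Q^r/4$ of these. So in each action, a uniform group element sends such a tuple to any prescribed tuple with probability at most $4Q^{-r}$.

The next lemma is a variant of the matrix–vector entropy theorem of [1]. We give a direct proof for all $q$.

**Lemma 6.1.** *In any of the three actions, let $g$ have density at most $D$. Let $0\le\nu(y)\le Q^{-1/3}$ and $\sum_y\nu(y)\le1$. Let $R$ be a relation in which each $y$ has at most $Q^{2/3}$ partners $z$. Then*
$$\sum_y\nu(y)\Pr[(y,gy)\in R]\le Q^{-1/6}.$$

*Proof.* Put $W(g)=\sum_y\nu(y)\mathbf 1[(y,gy)\in R]$, and expand $W^t$ over tuples $(y_1,\dots,y_t)$. Let $J$ be the set of indices $j$ for which $y_j$ lies outside the span of its predecessors.

For uniform $g$, all $t$ pairs lie in $R$ with probability at most $4Q^{-|J|/3}$. The tuples with a given $J$ have total weight at most $(q^tQ^{-1/3})^{t-|J|}$. Summing over $J$ gives
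$$\mathbb E_{\rm unif}W^t\le4(2q^tQ^{-1/3})^t.$$
By Jensen's inequality and (2), $\mathbb EW\le(4D)^{1/t}\cdot2q^tQ^{-1/3}\le Q^{-1/6}$. ∎

#### 6.2.2 Following one vector

Consider an experiment over one of these groups. Holder $i$ *jumps* in phase $s$ if $\kappa_i^s<Q^{-1/3}\kappa_i^{s-1}$, and it is *calm* if it never jumps. A holder that has not yet jumped has conditional density at most $D$. By Lemma 3.2 and (2),
$$\Pr[m\text{ specified holders all jump in phase }s]\le Q^{-m/6}.\tag{3}$$

Fix one of the actions and write $M_i^s(y,z)=\Pr[g_iy=z\mid\Pi_s]$. If holder $i$ does not jump in phase $s$, then $M_i^s\le Q^{1/3}M_i^{s-1}$ entrywise, because $C_i^s\subseteq C_i^{s-1}$.

Fix a segment of consecutive holders and a starting vector. Its trajectory through the segment satisfies $x_i=g_ix_{i-1}$. Put
$$\theta_i^s=M_i^s(x_{i-1},x_i).$$
We say that a *coincidence* occurs at $(i,s)$ if holder $i+1$ has not jumped by the end of phase $s$, and
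$$\theta_i^s\le Q^{-1/3}\qquad\text{and}\qquad\theta_{i+1}^s>Q^{-2/3}.$$
Informally, the transcript predicts step $i+1$ although it knows little about step $i$.

**Lemma 6.2.**

1. *For a fixed phase and $m$ fixed positions that are pairwise at least two apart, coincidences occur at all of them with probability at most $Q^{-m/6}$.*
2. *Suppose that $S+1$ consecutive holders are calm and that the last has $\theta^S>Q^{-2/3}$. Then there is a coincidence $(i,s)$ with both $i$ and $i+1$ among them.*

*Proof.* For the first part, condition on $\Pi_s$ and reveal the independent elements $g_j$ in order. Consider a specified position $i$, just before $g_i$ is revealed. The earlier coincidences and $x_{i-1}$ are determined. If holder $i+1$ has jumped, there is no coincidence at $i$. Otherwise, apply Lemma 6.1 to $g_{i+1}$ with
$$\nu(y)=M_i^s(x_{i-1},y)\,\mathbf 1[M_i^s(x_{i-1},y)\le Q^{-1/3}],\qquad R=\{(y,z):M_{i+1}^s(y,z)>Q^{-2/3}\}.$$
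The conditional probability of a coincidence at $i$ is at most $Q^{-1/6}$, as needed.

For the second part, number the holders $0,\dots,S$, and suppose that there is no coincidence. For $1\le s\le S$,
$$\theta_s^s>Q^{-2/3}\ \Longrightarrow\ \theta_{s-1}^s>Q^{-1/3}\ \Longrightarrow\ \theta_{s-1}^{s-1}>Q^{-2/3},$$
where the second implication uses calmness. We conclude that $\theta_0^0>Q^{-2/3}$. But transitivity gives $\theta_0^0\le1/(Q-1)$, a contradiction. ∎

We use this lemma directly for short chains. For long chains, we need the following consequence, proved in Appendix A.

**Theorem 6.3.** *For all $N\ge N_0$ and all prime powers $q$, the group $\mathrm{SL}_N(q)$ is*
$$\Big(N^8,\ \Big\lfloor\frac N{10^4}\Big\rfloor,\ \frac{N\log q}{12},\ q^{-N^2/30}\Big)\text{-hiding}.$$

#### 6.2.3 Proof of Theorem 1.3

The answer depends on $x$, which is at distance $k+1$ from the output node. So $\Omega(k)$ rounds are necessary. This settles the case $B=\Omega(N\log q)$, and we may assume below that $\tau=\lfloor\Lambda/(4B)\rfloor=\Omega(N\log q/B)$. We fix $x=e_1$.

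**Case 1: $N\ge N_0$ and $k<N^8$.** Take $n=N$ and $S=\min\{k-1,\lfloor N/10^4\rfloor\}$. Give $P_1,\dots,P_{S+1}$ independent uniform matrices in $\mathrm{SL}_N(q)$, and give the other players the identity. A protocol with $S\tau$ rounds is then an experiment.

By (3) and Lemma 6.2, $\theta_{S+1}^S\le Q^{-2/3}$ except with probability $O(N^2Q^{-1/6})$. The output is determined by $\Pi$. Given $\Pi$ and $x_S$, the probability that it is correct and $\theta_{S+1}^S\le Q^{-2/3}$ is at most $Q^{-2/3}$. So the protocol succeeds with probability below $2/3$. This gives a lower bound of $\Omega(\min\{k,N\}\cdot N\log q/B)$, which suffices.

**Case 2: $N\ge N_0$ and $k\ge N^8$.** If $k>q^{N^2/90}$, then $N^2\log q\cdot\log k=O(\log^2k)$, and the bound $\Omega(k)$ suffices.

Otherwise, intervals form an $N^8$-ary hierarchy of depth $h=\lfloor\log_{N^8}k\rfloor$. Theorem 6.3 gives $k^2\eta\le1/10$, with $S=\lfloor N/10^4\rfloor$. By Lemma 4.3, a protocol with $hS\tau$ rounds succeeds with probability at most $1/(q^N-1)+1/10<2/3$. Here $hS\tau=\Omega(N^2\log q\cdot\log_Nk/B)$.

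**Case 3: $2\le N<N_0$.** We must prove a bound of $\Omega(k+\log q\cdot\log k/B)$. Let $C'$ be a large constant. If $\log q\le C'\log k$, the bound $\Omega(k)$ suffices. Otherwise, embed $\mathrm{SL}_2(q)$ in the top left corner, and take $\Lambda$ and $\eta$ from Lemma 4.2. Then $k^2\eta\le1/10$. By Lemma 4.3 for dyadic intervals, a protocol with $\lfloor\log k\rfloor\tau$ rounds succeeds with probability at most $1/(q^2-1)+1/10<2/3$. ∎

## 7 Related Work

**Topology Dependent Bounds.** The model comes from [1, 2], and [1] is the closest earlier work. Case 1 above extends its lower bound from $\mathbb F_2$ to all finite fields. Both arguments follow the pattern of pointer chasing lower bounds [6]. The lower bound of [1] never exceeds the time to send one matrix, whereas Cases 2 and 3 can exceed it by an unbounded factor.

**Collective Communication.** Pipelined reduction has been studied for vectors that are combined coordinate by coordinate [7, 8]. Such operations can be split by definition. Bit-serial addition, which we use in Section 5.1, is standard in distributed computing (see, e.g., [9]). Lemma 4.1 is a form of tree contraction [10]. Evaluating a product one quotient at a time is also classical (see [11]). We are not aware of an earlier $\Omega(w\log k)$ bound for an associative operation on a line that holds against arbitrary protocols.

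**Mixing in Groups.** Miles and Viola [12] used group products to protect against leakage. Gowers and Viola [13] used mixing in $\mathrm{SL}_2(q)$ to prove communication lower bounds for interleaved products. Our products are not interleaved and are easy across every cut.

Evra, Kindler and Lifshitz [14] proved mixing for *global* subsets of $\mathrm{SL}_N(q)$ of measure at least $q^{-cN^2}$. Roughly, these are sets that do not favor prescribed images of a few vectors or covectors. Appendix A follows their strategy of treating small and large representations separately, and Lemma A.1 is an elementary relative of their level inequalities. They assume globalness, while we must derive a substitute from the time available to the protocol. Lemma A.5 is a crude version of known dimension bounds [15].

## 8 Future Work

- Can the product in every finite *commutative* monoid be pipelined on a line? Theorem 1.5 covers abelian groups.
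- What is the complexity for each individual finite group? Direct products of simple groups of very different sizes appear to require a direct sum theorem across scales.
- Does Theorem 1.4 extend to short inputs, or to networks with cycles?

## A Proof of Theorem 6.3

We keep the parameters of Section 6.2.1, with $S=\lfloor N/10^4\rfloor$ and $b=N^8$. We first show that an affine product hides the image of one point. We then transfer this statement to $\mathrm{SL}_N(q)$ along a chain of subgroups, and finish with representation theory.

### A.1 Flat functions contract

Functions on $\mathbb F_q^n$ carry the counting inner product, and $\hat f$ denotes the unitary Fourier transform. For $g\in\mathrm{Aff}_n$, put $T_gf(x)=f(g^{-1}x)$.

**Lemma A.1.** *Let $g\in\mathrm{Aff}_n$ have density at most $D$. Let $f$ be real, with $\|f\|_2\le1$ and $\|f\|_\infty,\|\hat f\|_\infty\le\lambda:=Q^{-1/4}$. Then $\|\mathbb ET_gf\|_2\le Q^{-1/12}$.*

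*Proof.* View $F=f^{\otimes2t}$ as a function on $n\times2t$ matrices. Let $P$ be the orthogonal projection onto the functions invariant under left multiplication by $\mathrm{SL}_n(q)$. Averaging $T_g^{\otimes2t}$ over $\mathrm{Aff}_n$ projects onto a subspace of the range of $P$. So for every real unit vector $\phi$,
$$\langle\mathbb ET_gf,\phi\rangle^{2t}\le D\,\mathbb E_{\rm unif}\langle T_gf,\phi\rangle^{2t}\le D\|PF\|_2.\tag{4}$$

For a subspace $W\subseteq\mathbb F_q^{2t}$ of dimension $r$, define
$$a(W)=Q^{-r/2}\sum_{X:\ \text{all rows of }X\text{ lie in }W}F(X).$$
In this sum, some $r$ columns range freely and determine the others. Since $\|f\|_1\le\sqrt Q$,
$$|a(W)|\le Q^{-r/2}\|f\|_1^r\lambda^{2t-r}\le\lambda^{2t-r}.$$
The Fourier transform sends the normalized indicator of $W^n$ to that of $(W^\perp)^n$. By Parseval's identity, the same estimate for $\hat f$ and $W^\perp$ gives $|a(W)|\le\lambda^r$. Hence $|a(W)|\le\lambda^t$.

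Since $2t<n$, the orbits of $\mathrm{SL}_n(q)$ are the sets $O_W$ of matrices with row space exactly $W$. They satisfy $|O_W|\ge Q^r/4$. Möbius inversion on the subspace lattice gives
$$\sum_{X\in O_W}F(X)=\sum_{W'\subseteq W}(-1)^jq^{j(j-1)/2}Q^{(r-j)/2}a(W'),\qquad j=r-\dim W'.$$
There are at most $q^{4t^2}$ subspaces, and $q^{j(j-1)/2}\le Q^{j/2}$. So this sum has absolute value at most $q^{4t^2}Q^{r/2}\lambda^t$. Therefore
$$\|PF\|_2^2=\sum_W\frac1{|O_W|}\Big|\sum_{X\in O_W}F(X)\Big|^2\le4q^{12t^2}\lambda^{2t}.$$
By (4) and (2),
$$\|\mathbb ET_gf\|_2\le(2D)^{1/(2t)}q^{3t}\lambda^{1/2}\le2Q^{0.005+0.03-0.125}\le Q^{-1/12}.\qquad∎$$

### A.2 An affine product hides a point

Put $\eta_0=q^{-2N^2}$.

**Lemma A.2.** *In every $(b,S,\Lambda)$-experiment over $\mathrm{Aff}_n$, the law of $g_b\cdots g_1(0)$ given $\Pi$ has expected $\ell_1$ distance at most $\eta_0$ from uniform.*

*Proof.* Let $m=N^2$ and $\ell=N^4$. Form at least $N^4/2$ disjoint blocks of $\ell+1$ consecutive holders. Call the first $\ell$ holders of a block its *segment*.

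*Step 1: good transcripts.* Fix a segment $I$, either the point action or the dual action, and a starting vector $x$. Let $E_{I,x}$ be the event that all holders of $I$ are calm and that $\theta_i^S>Q^{-2/3}$ for every $i\in I$.

The segment contains $mS$ disjoint windows of $S+1$ holders. On $E_{I,x}$, each window contains a coincidence by Lemma 6.2. Some $m$ of these coincidences occur in the same phase, and their positions are at least two apart. Hence
$$\Pr[E_{I,x}]\le S(\ell Q^{-1/6})^m\le SQ^{-m/12}.$$

Call $\Pi$ *good* if fewer than $m$ holders jump in each phase, and $\Pr[E_{I,x}\mid\Pi]\le1/Q$ for all $I$, both actions and all $x$. By (3), Markov's inequality and a union bound, $\Pi$ fails to be good with probability at most
$$S(bQ^{-1/6})^m+2bQ\cdot Q\cdot SQ^{-m/12}\le Q^{-m/13}.$$

*Step 2: calm segments flatten every function.* Fix a good $\Pi$. At least $N^4/2-mS\ge m$ blocks consist entirely of calm holders. Let $I$ be the segment of such a block, and let $p_I$ be its product. We claim that, in both actions and for all $x,y$,
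$$\Pr[p_Ix=y\mid\Pi]\le Q^{-1}+\ell Q^{-2/3}\le Q^{-1/2}.\tag{5}$$
Outside $E_{I,x}$, some $i\in I$ has $\theta_i^S\le Q^{-2/3}$. Fix $i$ and all factors other than $g_i$. The equation $p_Ix=y$ then prescribes both ends of step $i$. So the probability that it holds with $\theta_i^S\le Q^{-2/3}$ is at most $Q^{-2/3}$. Summing over $i$ proves (5).

Let $f$ be real, with sum zero and $\|f\|_2\le1$, and put $f'=\mathbb E[T_{p_I}f\mid\Pi]$. By Jensen's inequality and (5),
$$|f'(y)|^2\le\sum_x\Pr[p_Ix=y\mid\Pi]\,f(x)^2\le Q^{-1/2}.$$
If $g$ has linear part $A$, then $|\widehat{T_gf}(y)|=|\hat f(A^Ty)|$. The same argument in the dual action thus gives $|\widehat{f'}(y)|^2\le Q^{-1/2}$ for $y\ne0$. Also $\widehat{f'}(0)=0$. So $f'$ satisfies the hypotheses of Lemma A.1.

*Step 3: contraction.* Given $\Pi$, the factors are independent, so their averaged operators multiply. By Lemma A.1 for its last holder, each calm block contracts real functions of sum zero by a factor of $Q^{-1/12}$. The other operators preserve this space and do not increase norms.

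Apply the full product to $\mathbf 1_{\{0\}}-1/Q$. The law of $g_b\cdots g_1(0)$ is then within $Q^{-m/12}$ of uniform in $\ell_2$, and hence within $Q^{1/2-m/12}$ in $\ell_1$. Including the bad transcripts, the expected distance is at most
$$Q^{1/2-m/12}+2Q^{-m/13}\le\eta_0.\qquad∎$$

### A.3 A chain of subgroups

Fix a $(b,S,\Lambda)$-experiment over $\Gamma=\mathrm{SL}_N(q)$. Recall that $\mu$ is the law of the product given $\Pi$.

**Lemma A.3.** *Let $L\le H\le\Gamma$. Suppose that an isomorphism $H\to\mathrm{Aff}_n$, with $n\ge N/2$, carries $L$ to the stabilizer of $0$. Then $\mathbb E\|\mu*u_L-\mu*u_H\|_1\le\eta_0$.*

*Proof.* Fix representatives of the left cosets of $H$. Let $r_i$ represent $g_i\cdots g_1H$, and put $r_0=1$. Conditioning on $r=(r_1,\dots,r_b)$ amounts to the separate conditions $g_i\in r_iHr_{i-1}^{-1}$. The states therefore remain independent, and each $g_i'=r_i^{-1}g_ir_{i-1}$ is uniform in $H$. This is an experiment over $H$.

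Let $\mu'$ be the law of $g_b'\cdots g_1'$ given $(r,\Pi)$. Lemma A.2 says that $\mu'*u_L$ has expected distance at most $\eta_0$ from $u_H=\mu'*u_H$. The original product is $r_bg_b'\cdots g_1'$. Translating by $r_b$ and averaging over $r$ given $\Pi$ proves the lemma. ∎

Let $L_n\le\Gamma$ be the copy of $\mathrm{SL}_n(q)$ in the top left corner, and put $n_0=\lceil N/2\rceil$.

**Lemma A.4.** *For every conjugate $L$ of $L_{n_0}$, we have $\mathbb E\|\mu*u_L-u_\Gamma\|_1\le8N^3\eta_0$.*

*Proof.* By conjugating all inputs, we may assume that $L=L_{n_0}$. For $n_0\le n<N$, let $H\le L_{n+1}$ consist of the matrices
$$\begin{pmatrix}A&a\\0&1\end{pmatrix},\qquad A\in\mathrm{SL}_n(q),\ a\in\mathbb F_q^n,$$
and let $H'$ be its image under the inverse transpose. Lemma A.3 applies to $L_n$ inside each of them. Put $\nu=\mu*u_{L_n}$ and
$$\delta=\|\nu-\mu*u_H\|_1+\|\nu-\mu*u_{H'}\|_1,$$
so that $\mathbb E\delta\le2\eta_0$.

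Every elementary matrix $I+cE_{ij}$ in $L_{n+1}$, with $i\ne j$, belongs to $H$ or $H'$. Right translation by it therefore moves $\nu$ by at most $2\delta$. By Gaussian elimination, each element of $L_{n+1}$ is a product of at most $2N^2$ such matrices. Averaging over $L_{n+1}$ gives
$$\|\mu*u_{L_n}-\mu*u_{L_{n+1}}\|_1\le4N^2\delta.$$
Take expectations, sum over $n$, and use $\mu*u_{L_N}=u_\Gamma$. ∎

### A.4 Putting everything together

**Lemma A.5.** *A nonzero complex representation of $\Gamma$ with no nonzero $L_{n_0}$-fixed vector has dimension at least $q^{N^2/10}$.*

*Proof.* Let $V$ be a nonzero subspace invariant under $L_m$, where $n_0\le m\le N$. By hypothesis, $L_m$ acts nontrivially on $V$. So does its translation subgroup $\mathbb F_q^{m-1}$, whose conjugates generate $L_m$.

Decompose $V$ into eigenspaces of this abelian subgroup. The group $L_{m-1}$ permutes the $q^{m-1}-1$ nontrivial characters transitively, so their eigenspaces have equal positive dimension. One of these characters is fixed by $L_{m-2}$. Hence $V$ contains a nonzero $L_{m-2}$-invariant subspace of dimension at most $\dim V/(q^{m-1}-1)$.

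Apply this for $m=N,N-2,\dots$ while $m\ge n_0$. There are at least $N/4$ steps, and each divides the dimension by at least $q^{N/2-2}$. The original dimension is therefore at least $q^{(N/4)(N/2-2)}\ge q^{N^2/10}$. ∎

*Proof of Theorem 6.3.* Let $\rho$ be a nontrivial irreducible representation of $\Gamma$. We bound $\|\rho(\mu)\|$ in two cases.

First, suppose that $\rho$ has a nonzero $L_{n_0}$-fixed vector. Let $\xi$ be the average of $\|\mu*u_L-u_\Gamma\|_1$ over the conjugates $L$ of $L_{n_0}$. Lemma A.4 gives $\mathbb E\xi\le8N^3\eta_0$. By Schur's lemma, the average of the projections $\rho(u_L)$ is a scalar, and this scalar is at least $1/d_\rho$. Since $\rho(u_\Gamma)=0$, we have
$$\|\rho(\mu)\rho(u_L)\|\le\|\mu*u_L-u_\Gamma\|_1.$$
Averaging over $L$ gives $\|\rho(\mu)\|\le d_\rho\xi\le\sqrt{|\Gamma|}\,\xi$.

Otherwise, $d_\rho\ge q^{N^2/10}$ by Lemma A.5. By Lemma 3.2, the first $40$ holders all have conditional density at most $q^{N^2/20}$, except with probability $40q^{-N^2/25}$. When they do, each contributes a factor of norm at most $q^{-N^2/40}$ by (1). So $\|\rho(\mu)\|\le q^{-N^2}$ for all such $\rho$ simultaneously.

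Finally, (1) and $\sum_\rho d_\rho^2=|\Gamma|\le q^{N^2}$ give $\|\mu-u_\Gamma\|_1\le\sqrt{|\Gamma|}\max_{\rho\ne1}\|\rho(\mu)\|$. Therefore
$$\mathbb E\|\mu-u_\Gamma\|_1\le8N^3q^{N^2}\eta_0+q^{-N^2/2}+80q^{-N^2/25}\le q^{-N^2/30}.\qquad∎$$
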